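# Uniform second order conditions for generic concave semialgebraic vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a concave semialgebraic multiobjective problem whose objectives receive a generic linear perturbation. We prove that every multiplier at every weak Pareto point satisfies a quadratic growth inequality, with one constant on each bounded part of the Pareto set. No differentiability, constraint qualification or strict complementarity is assumed. The underlying inequality also gives a Hoffman bound with the sharp exponent 1/2 for every closed convex semialgebraic set, a generic constraint matrix and all feasible right-hand sides. For nonconcave semialgebraic problems, again after a generic perturbation, we obtain strict second order conditions with a fixed multiplier at every point which locally maximizes a smooth utility with positive gradient.

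**Keywords** Vector optimization, second order conditions, multipliers, error bounds, genericity.

**AMS Math. Subj. Class.** 90C29, 90C31, 90C46, 14P10.

## 1 Introduction

Second order optimality conditions come in pairs: a necessary condition with weak inequalities and a sufficient one with strict inequalities. Cambini and Martein [5] established such pairs for a multiobjective problem on an arbitrary feasible region. They also studied how concavity yields sufficiency, and when one multiplier serves all critical directions. We ask whether the strict conditions actually hold, with such a multiplier, at the Pareto points of a typical problem.

For one objective the answer is positive: second order sufficient conditions hold for almost all linear perturbations of the objective and almost all right-hand sides [3, 7, 16]. These theorems do not settle the vector case. There the weights, or the levels imposed on the objectives, are chosen after the perturbation and run through a continuum, which in general includes exceptional values. For generic smooth vector problems, Wan [19] obtained a stratification of the local Pareto set, but degenerate Pareto points persist (see Example 6.1).

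Error bounds meet the same difficulty, since weak Pareto values are levels at which Slater's condition fails. Hoffman's bound for polyhedra [11] is uniform in the right-hand side. For semialgebraic sets, even convex ones, the known exponents deteriorate with dimension and degree [1, 4], and they can be exponentially small for linear matrix inequalities [17].

The closest result which covers all right-hand sides is qualitative. Zalgaller [21], extending Ewald, Larman and Rogers [9], proved that under almost every projection of a convex body each boundary point of the image has a single preimage. For semialgebraic sets we turn this uniqueness into a uniform quadratic estimate.

Section 3 proves the basic inequality for an arbitrary semialgebraic set and a generic member of an affine family of matrices. Section 4 deduces the Hoffman bound for closed convex semialgebraic sets. Section 5 treats concave semialgebraic multiobjective problems and regularized least squares, where we also obtain Lipschitz stability. Section 6 drops concavity and expresses the result through second order tangent sets, at points which admit a supporting multiplier. All results concern generic matrices, and the constants are not explicit.

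## 2 Preliminaries

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix.
- $\omega(u)=1+\|u\|$.
- Inequalities between vectors, and the positive part $y_+$, are componentwise.
- A property holds for *generic* elements of an affine space if it holds on an open dense semialgebraic subset. The complement of such a subset has measure zero.

Given $S\subseteq\mathbb R^n$, $F:S\to\mathbb R^s$ and $A\in\mathbb R^{s\times n}$, consider the problem

$$P_A:\quad \max\ F_A(x)=F(x)+Ax,\qquad x\in S .$$

A point $x_0\in S$ is a *weak Pareto point* if no feasible point strictly improves all objectives. It is *strict of order two* [12] if for some $c>0$

$$\max_i\,\bigl(F_{A,i}(x_0)-F_{A,i}(x)\bigr)\ge c\|x-x_0\|^2\qquad\text{for all }x\in S\text{ near }x_0 .$$

We need three standard facts. They follow from the Tarski–Seidenberg theorem, semialgebraic choice and smooth cell decomposition [2, 6].

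**Theorem 2.1**

*i) A set defined from semialgebraic sets by a first order formula is semialgebraic.*

*ii) A semialgebraic set of full measure in an affine space contains an open dense semialgebraic subset. This subset can be chosen so that a given semialgebraic function is continuous on it.*

*iii) Let $W\subseteq\mathbb R^p\times\mathbb R\times\mathbb R^q$ be semialgebraic. There is an integer $k$ such that, for each $\pi\in\mathbb R^p$, the set*

$$\{t:\ (\pi,t,\xi)\in W\text{ for some }\xi\}$$

*is a union of at most $k$ points and open intervals with the following property. On each interval there is a $C^2$ map $\xi(t)$ with $(\pi,t,\xi(t))\in W$. Each component $g$ of this map has a monotone second derivative and satisfies $Q(t,g(t))=0$ for a nonzero polynomial $Q$ of degree at most $k$.*

The next two elementary lemmas control such functions.

**Lemma 2.1** *Let $g$ be positive and continuous on an interval of length $L$, and let $Q(t,g(t))=0$ for a nonzero polynomial $Q$ of degree at most $k$. Then $\max g\le\kappa\min g$ on a compact subinterval of length at least $L/\kappa$, where $\kappa$ depends only on $k$.*

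**Proof** Write $Q(t,g)=\sum_{j=0}^k p_j(t)g^j$. The nonzero $p_j$ have at most $k(k+1)$ complex roots in all. Cut the interval at their real parts and let $J$ be the closed middle third of the longest piece. For $t,t'\in J$ and every root $\zeta$ we have $|t'-\zeta|\le2|t-\zeta|$. Hence each nonzero $|p_j|$ is positive on $J$ and varies there by a factor of at most $2^k$.

The terms $p_j(t)g(t)^j$ sum to zero. So for each $t\in J$ there are $i\ne j$ with

$$1\le |p_i(t)/p_j(t)|\,g(t)^{i-j}\le k .$$

Therefore $\log g(J)$ is covered by $k(k+1)$ intervals of length at most $\log k+2k\log2$. Since $\log g(J)$ is an interval, its length is bounded in terms of $k$. □

**Lemma 2.2**

*i) If $g\in C^2[-3,3]$, $|g|\le m$ and $g''$ is monotone, then $|g''|\le4m$ and $|g'|\le9m$ on $[-1,1]$.*

*ii) If $\varphi\in C^2[-1,1]$, $0\le\varphi\le\Lambda$ and $|\varphi''|\le\Lambda$, then $|\varphi'(0)|\le2\sqrt{\Lambda\varphi(0)}$.*

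**Proof** i) Second differences give a point in $[-3,-1]$ and a point in $[1,3]$ at which $|g''|\le4m$. By monotonicity this bound holds between them. Moreover $|g'|\le m$ at some point of $[-1,1]$, and the bound on $g'$ follows.

ii) If $\varphi(0)=0$, then $\varphi'(0)=0$. Otherwise use

$$0\le\varphi(0)-\tau|\varphi'(0)|+\Lambda\tau^2/2$$

with $\tau=\sqrt{\varphi(0)/\Lambda}$. □

Part ii) is a form of Glaeser's inequality [10].

## 3 Quadratic growth in the image space: a general approach

Let $K\subseteq\mathbb R^N$ and $\rho\ge0$. For $M\in\mathbb R^{r\times N}$, $u_0\in K$ and a unit vector $\lambda\in\mathbb R^r$, set

$$\Gamma(u)=\omega(u_0)\,\lambda^TM(u_0-u)+\rho\|M(u-u_0)\|^2 .$$

**Definition 3.1** The pair $(u_0,\lambda)$ is a *$\rho$-supporting pair* of $M$ if $\Gamma\ge0$ on $K$.

Thus the image $MK$ is supported at $Mu_0$ by a hyperplane if $\rho=0$, and by an exterior ball if $\rho>0$.

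Let $\mathcal M=M_0+\mathcal V$ be an affine space of $r\times N$ matrices. For $M\in\mathcal M$, let $C(M)\in[0,+\infty]$ be the least constant $C$ such that

$$\bigl(\lambda^TB(u-u_0)\bigr)^2\le C\,\bigl[\Gamma(u)+\|M(u-u_0)\|^2\bigr]\tag{3.1}$$

for all $\rho$-supporting pairs $(u_0,\lambda)$ of $M$, all $u\in K$ with $\|u-u_0\|\le\omega(u_0)$, and all $B\in\mathcal V$ with $\|B\|\le1$.

All our results rest on the following theorem. The set $K$ need not be convex, closed or bounded.

**Theorem 3.1** *Let $K$ be semialgebraic.*

*i) For $R\ge1$ and $T>0$, the set $\{M\in\mathcal M:\|M\|\le R,\ C(M)>T\}$ has measure at most $\beta T^{-1/2}$ in $\mathcal M$. The constant $\beta$ depends only on $N,r,\rho,R$ and on the number and degrees of the polynomials describing $K$.*

*ii) The function $C(M)$ is finite and continuous on an open dense semialgebraic subset of $\mathcal M$.*

**Proof** Fix $B\in\mathcal V$ with $\|B\|=1$, and $\varepsilon>0$. Let $E(B,\varepsilon)$ be the set of matrices $M$ with $\|M\|\le R$ which have a $\rho$-supporting pair $(u_0,\lambda)$ and a point $u\in K$, $\|u-u_0\|\le\omega(u_0)$, such that

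$$\Gamma(u)+\|M(u-u_0)\|^2<\varepsilon^2\bigl(\lambda^TB(u-u_0)\bigr)^2 .\tag{3.2}$$

We show that every line $t\mapsto\bar M+tB$ meets $E(B,\varepsilon)$ in a set of length $O(\varepsilon)$. Here and below, $O$-constants depend only on the quantities listed in i).

*Step 1: a selection with bounded derivatives.* Apply Theorem 2.1 iii) with $\xi=(u_0,\omega(u_0),\lambda,u)$. As parameters take $\bar M$, $B$, $\varepsilon$ and the coefficients of the polynomials describing $K$. The line then meets $E(B,\varepsilon)$ in $O(1)$ points and intervals, and each interval carries a $C^2$ selection of solutions of (3.2).

Consider one interval, of length $L\le2R$. Lemma 2.1 gives a subinterval $[t_0-3h,t_0+3h]$, with $L=O(h)$, on which the selected value of $\omega(u_0)$ varies by a bounded factor. Put $t=t_0+h\tau$. Denote the matrix by $M(\tau)$, the selected supporting pair by $(a(\tau),\lambda(\tau))$ and the selected point by $u(\tau)$. Then $M'(\tau)=hB$ and $h\le R$. Set

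$$u_0=a(0),\qquad w=\omega(u_0),\qquad m(\tau)=\omega(a(\tau))\,\lambda(\tau).$$

Apply Lemma 2.2 i) to $\omega(a(\tau))$ and to the components of $a$ and $\lambda$. It shows that $a$, $m$ and their first two derivatives are $O(w)$ on $[-1,1]$.

*Step 2: moving the supporting pair.* For a fixed $v\in K$ with $\|v-u_0\|\le w$, define

$$\varphi_v(\tau)=m(\tau)^TM(\tau)\bigl(a(\tau)-v\bigr)+\rho\,\bigl\|M(\tau)\bigl(a(\tau)-v\bigr)\bigr\|^2 .$$

This function is nonnegative, because $(a(\tau),\lambda(\tau))$ is a $\rho$-supporting pair of $M(\tau)$ for every $\tau$. By Step 1, both $\varphi_v$ and $\varphi_v''$ are $O(w^2)$ on $[-1,1]$. Lemma 2.2 ii) gives

$$|\varphi_v'(0)|=O\bigl(w\sqrt{\varphi_v(0)}\bigr).\tag{3.3}$$

In particular $\varphi_{u_0}'(0)=0$.

*Step 3: comparing two points.* Put $u=u(0)$, $d=u-u_0$, $e=M(0)d$ and $q(\tau)=M(\tau)(a(\tau)-u_0)$. Then

$$\varphi_u-\varphi_{u_0}=-m^TMd-2\rho\,q^TMd+\rho\|Md\|^2 .$$

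Since $q(0)=0$ and $\varphi_{u_0}'(0)=0$, differentiation at $0$ yields

$$\varphi_u'(0)=-hw\,\lambda(0)^TBd+\bigl(2\rho hBd-m'(0)-2\rho q'(0)\bigr)^Te .$$

The vector multiplying $e$ is $O(w)$, and $\varphi_u(0)=\Gamma(u)$. From (3.3) and then (3.2) we obtain

$$h\,|\lambda(0)^TBd|=O\bigl(\sqrt{\Gamma(u)}+\|e\|\bigr)=O\bigl(\varepsilon\,|\lambda(0)^TBd|\bigr).$$

By (3.2), $\lambda(0)^TBd\neq0$. Hence $h=O(\varepsilon)$ and $L=O(\varepsilon)$, as required.

*Step 4: conclusion.* By Fubini's theorem, $E(B,\varepsilon)\cap\mathcal M$ has measure $O(\varepsilon)$. Let $B_1,\dots,B_l$ be an orthonormal basis of $\mathcal V$. If $\|M\|\le R$ and $M$ belongs to none of the sets $E(B_j,\varepsilon)$, then (3.1) holds with $C=l/\varepsilon^2$. Taking $\varepsilon=\sqrt{l/T}$ proves i).

It follows that $C(M)$ is finite almost everywhere. It is a semialgebraic function on the set where it is finite, so ii) follows from Theorem 2.1. □

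**Remark 3.1** Bounding the derivatives of a semialgebraic function on suitable pieces is Yomdin's device [20]. Katz and Rogers [13] combined it with semialgebraic choice to estimate sets of directions. Here it is applied to supporting pairs, and Steps 2 and 3 convert their regularity in $M$ into growth on $K$.

**Remark 3.2** If $K$ is bounded, Lemma 2.1 is unnecessary, and the rest of the proof uses only o-minimality [6]. Thus Theorem 3.1 also holds for bounded sets definable in an o-minimal expansion of the real field, for instance bounded sets defined with exponentials and logarithms. In that case $\beta$ depends on $K$, and the open dense set is definable.

## 4 Error bounds for convex feasible regions

For a convex set, every noninterior point of the image has a supporting hyperplane. This allows us to treat all right-hand sides at once.

**Theorem 4.1** *Let $K\subseteq\mathbb R^N$ be nonempty, closed, convex and semialgebraic. There is an open dense semialgebraic set $\Omega\subseteq\mathbb R^{s\times N}$, invariant under left multiplication by invertible matrices, such that each $M\in\Omega$ has a constant $C$ for which the following hold.*

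*i) If $\|\lambda\|=1$ and $u_0$ maximizes $\lambda^TMu$ on $K$, then for all $u\in K$*

$$\|u-u_0\|^2\le C\bigl[\omega(u_0)\,\lambda^TM(u_0-u)+\|M(u-u_0)\|^2\bigr].\tag{4.1}$$

*ii) For all $b\in MK$ and all $u\in\mathbb R^N$, with $\eta=\operatorname{dist}(u,K)+\|Mu-b\|$,*

$$\operatorname{dist}\bigl(u,\{v\in K:Mv=b\}\bigr)\le C\Bigl(\eta+\sqrt{\eta\,(1+\|u\|)}\Bigr).\tag{4.2}$$

*iii) The set $MK$ is closed. For every $c\notin MK$, the function $\|Mu-c\|$ has a unique minimizer $u(c)$ on $K$, and $u(c)$ is locally Lipschitz on the complement of $MK$.*

**Proof** i) Let $\Omega$ be the set of matrices which have a neighbourhood on which i) holds with one constant. This set is open and semialgebraic. It is invariant under $M\mapsto TM$, as one sees by replacing $\lambda$ with $T^T\lambda/\|T^T\lambda\|$.

To prove density, apply Theorem 3.1 with $\rho=0$ and $\mathcal M=\mathbb R^{s\times N}$. Let $d=u-u_0\ne0$. If $\|d\|\le\omega(u_0)$, then (3.1) with $B=\lambda d^T/\|d\|$ is (4.1). Otherwise apply this case to the point $u_0+\omega(u_0)d/\|d\|\in K$. It gives

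$$\|d\|^2\le C(M)\bigl[\|d\|\,\|Md\|+\|Md\|^2\bigr],$$

so that $\|d\|\le\max\{1,2C(M)\}\|Md\|$. Hence $\Omega$ contains the open dense set of Theorem 3.1 ii).

ii) Choose $\theta>0$ such that i) holds with one constant for all matrices within distance $\theta$ of $M$. Suppose first that $u\in K$. Let $u_0$ be the nearest point to $u$ in $\{v\in K:Mv=b\}$, and assume $\delta=\|u-u_0\|>0$. We claim that

$$\delta^2\le C_1\bigl[\omega(u_0)\eta+\eta^2\bigr],\tag{4.3}$$

with $C_1$ independent of $u$ and $b$.

If $b\notin\operatorname{int}MK$, some unit vector supports $MK$ at $b$, and (4.3) follows from (4.1).

If $b\in\operatorname{int}MK$, the affine space $\{v:Mv=b\}$ meets the relative interior of $K$. The normal cone of the intersection is then the sum of the two normal cones [15, Theorem 6.6 and Corollary 23.8.1]. So, with $p=(u-u_0)/\delta$, there is $\nu\in\mathbb R^s$ such that

$$(p^T+\nu^TM)(v-u_0)\le0\qquad\text{for all }v\in K .$$

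Taking $v=u$ gives $\delta\le\|\nu\|\eta$, so $\nu\neq0$. Set

$$\lambda=\nu/\|\nu\|,\qquad \tilde M=M+\lambda p^T/\|\nu\| .$$

Then $u_0$ maximizes $\lambda^T\tilde Mv$ on $K$, and

$$\|\tilde M-M\|\le\eta/\delta,\qquad\|\tilde M(u-u_0)\|\le2\eta .$$

If $\eta/\delta\le\theta$, inequality (4.1) for $\tilde M$ gives (4.3). Otherwise $\delta<\eta/\theta$, and (4.3) holds again.

Since $\omega(u_0)\le\omega(u)+\delta$, solving (4.3) for $\delta$ gives (4.2). For $u\notin K$, apply this result to the projection $\bar u$ of $u$ on $K$, using $\|M\bar u-b\|\le(1+\|M\|)\eta$ and $\omega(\bar u)\le\omega(u)+\eta$.

iii) By (4.2) with a fixed $u$, a bounded sequence in $MK$ has a bounded sequence of preimages in $K$. Hence $MK$ is closed.

For $c\notin MK$, let $y(c)$ be the projection of $c$ on $MK$, and put $\lambda(c)=(c-y(c))/\|c-y(c)\|$. Both maps are locally Lipschitz, and $\lambda(c)$ supports $MK$ at $y(c)$. By (4.1), $y(c)$ has a single preimage $u(c)$ in $K$, and $u(c)$ is locally bounded.

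For two points $c,\tilde c$, write $u,y,\lambda$ and $\tilde u,\tilde y,\tilde\lambda$ for the corresponding values. Since $\tilde\lambda^T(\tilde y-y)\ge0$, we have $\lambda^T(y-\tilde y)\le(\lambda-\tilde\lambda)^T(y-\tilde y)$. Therefore (4.1) gives

$$\|u-\tilde u\|^2\le C\bigl[\omega(u)\,\|\lambda-\tilde\lambda\|\,\|y-\tilde y\|+\|y-\tilde y\|^2\bigr].$$

The right side is locally $O(\|c-\tilde c\|^2)$. □

The next example shows that the exponent is sharp and that some matrices must be excluded.

**Example 4.1** Let $K$ be the unit ball, $s<N$ and $M\ne0$. Take a unit vector $u_0$ in the range of $M^T$, a unit vector $d\in\ker M$, and $b=Mu_0$. The solution set is $\{u_0\}$. The point $u_0+td$ has distance $|t|$ from it, while $\eta\le t^2/2$. So the exponent $1/2$ cannot be increased.

For $K=\{u\in\mathbb R^2:u_2\ge u_1^{2k}\}$, $M=(0,1)$ and $b=0$, no exponent larger than $1/(2k)$ is valid.

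## 5 Optimality conditions for concave problems

We now return to problem $P_A$. The feasible region is not perturbed, and no regularity of its description is required.

**Theorem 5.1** *Let $S$ be nonempty, closed, convex and semialgebraic. Let $F$ be continuous and semialgebraic, with concave components. For generic $A$ there is a constant $C$ for which the following hold.*

*i) Every weak Pareto point $x_0$ maximizes $\alpha^TF_A$ on $S$ for some unit vector $\alpha\ge0$. For every such $\alpha$ and all $x\in S$, with $w_0=1+\|x_0\|+\|F(x_0)\|$,*

$$\|x-x_0\|^2\le C\bigl[w_0\,\alpha^T(F_A(x_0)-F_A(x))+\|F_A(x)-F_A(x_0)\|^2\bigr].$$

*ii) Every weak Pareto point $x_0$ is strict of order two. More precisely, for all $x\in S$,*

$$\|x-x_0\|^2\le C(w_0\eta+\eta^2),\qquad\eta=\|(F_A(x_0)-F_A(x))_+\| .$$

*iii) Whenever $S_y=\{x\in S:F_A(x)\ge y\}$ is nonempty, for all $x\in S$,*

$$\operatorname{dist}(x,S_y)\le C\Bigl(\eta+\sqrt{\eta\,(1+\|x\|+\|y\|)}\Bigr),\qquad\eta=\|(y-F_A(x))_+\| .$$

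*iv) For every reference point $c\notin F_A(S)-\mathbb R^s_+$, the function $\|(c-F_A(x))_+\|$ has a unique minimizer $x(c)$ on $S$. The map $x(c)$ is locally Lipschitz, and its range is the set of all weak Pareto points.*

**Proof** Apply Theorem 4.1 to

$$K=\{(x,z):x\in S,\ z\le F(x)\}.$$

The set of $A$ with $M=(A,\mathrm{Id})\in\Omega$ is open and semialgebraic. It is also dense. Indeed, as $A$ ranges over a nonempty open set and $T$ over the invertible matrices, $(TA,T)$ ranges over an open set. This set meets $\Omega$, and $\Omega$ is invariant.

Fix such an $A$. Then $MK=F_A(S)-\mathbb R^s_+$.

i) The value $F_A(x_0)$ is not interior to $MK$. It therefore has a supporting unit vector, which is necessarily nonnegative. Use (4.1) with $u_0=(x_0,F(x_0))$ and $u=(x,F(x))$.

ii) Use (4.1) with the same $u_0$ and with $u=(x,\,F(x)-(F_A(x)-F_A(x_0))_+)$. Here $\|M(u-u_0)\|=\eta$.

iii) Use (4.2) with $b=y$ and $u=(x,\,y-(y-F_A(x))_+-Ax)\in K$.

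iv) We have $\min_{z\le F(x)}\|Ax+z-c\|=\|(c-F_A(x))_+\|$. So uniqueness and the Lipschitz property follow from Theorem 4.1 iii). A strict improvement of all objectives would decrease this positive quantity, hence $x(c)$ is a weak Pareto point. Conversely, for $x_0$ and $\alpha$ as in i), we have $x_0=x(F_A(x_0)+\alpha)$. □

**Corollary 5.1** *Under the assumptions of Theorem 5.1, let $S$ be compact, $s\ge2$ and $A$ generic. The problem*

$$\max\ F_{A,1}(x),\qquad x\in S,\quad F_{A,i}(x)\ge y_i\ \ (i=2,\dots,s)$$

*has a unique solution whenever it is feasible. This solution is Hölder continuous with exponent $1/2$ on every bounded set of feasible $y$.*

**Proof** Let $x,\tilde x$ be solutions for $y,\tilde y$, with optimal values $v\le\tilde v$. The vector $(v,y)$ is not interior to $MK$. Apply (4.1) to $u_0=(x,(v,y)-Ax)$ and $u=(\tilde x,(v,\tilde y)-A\tilde x)$, for which $\|M(u-u_0)\|=\|y-\tilde y\|$. □

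Concavity alone is not sufficient for Theorem 5.1, even with two objectives.

**Example 5.1** For nondyadic $t=\sum_{k\ge1}\epsilon_k2^{-k}$, $\epsilon_k\in\{0,1\}$, put $g(t)=2\sum\epsilon_k3^{-k}$. Let $\Lambda$ be the set of these values, and let $f(t)=\int_0^tg$. The function $f$ is convex. Take $S=[0,1]^2$ and $F(x)=(0,-f(x_1)-f(x_2))$, and let $v,a$ be the rows of $A$.

The Borel set $\Lambda^2$ has Hausdorff dimension $\log4/\log3>1$. By Marstrand's theorem [14], almost all its projections on lines have positive length. Hence, for a set of matrices of positive measure, $a=\xi-\gamma v$ with $\xi\in\Lambda^2$ and $\gamma>0$. The point $x_0$ with $g(x_{0,i})=\xi_i$ maximizes $\gamma F_{A,1}+F_{A,2}$, so it is a Pareto point.

For infinitely many $k$, the coordinate $x_{0,1}$ lies in the middle half of its dyadic interval of length $2^{-k}$. The corresponding dyadic square then contains a point $x$ with $v^Tx=v^Tx_0$ and $\|x-x_0\|=2^{-k-2}$. On each side of this square $g$ oscillates by at most $3^{-k}$. So at $x$ the first objective is unchanged, and the second loses at most $6^{-k}=o(\|x-x_0\|^2)$. Thus $x_0$ is not strict of order two.

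The analogous theorem also fails for pseudolinear objectives, when these are perturbed within the linear fractional class.

**Example 5.2** Let $S=\{x\in[-1,1]^3:x_3\le-x_1^4\}$ and $F_i=a_i/b_i$. Here $a_1,b_1,a_2,b_2$ are arbitrary affine functions sufficiently close to $x_3+x_2$, $2+x_1$, $x_3-x_2$, $2-x_1$, respectively.

Put $\ell_i=a_i-y_ib_i$, and require the coefficients of $1,x_1,x_2$ in $\ell_1+\gamma\ell_2$ to vanish. For the unperturbed data this system has the nondegenerate solution $(y_1,y_2,\gamma)=(0,0,1)$. So it has a nearby solution for the perturbed data, and $\ell_1+\gamma\ell_2$ is then a positive multiple of $x_3$.

On $S$, the inequality $F(x)\ge y$ forces $x_1=x_3=\ell_1(x)=0$. These equations determine a single point $x_0$, which is a Pareto point. On the line $x_3=\ell_1=0$ we have $F=y$, and its points at distance $t$ from $x_0$ lie within $O(t^4)$ of $S$. Hence $x_0$ is not strict of order two.

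Theorem 3.1 allows some rows of the matrix to remain fixed. We use this for the trade-off between a residual and a regularizer, where the regularizer is not perturbed.

**Theorem 5.2** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, convex and semialgebraic. For generic $A\in\mathbb R^{s\times n}$ the following holds for all $b\in\mathbb R^s$ and $\mu>0$. Suppose that $x_0$ minimizes*

$$\Phi(x)=f(x)+\frac1{2\mu}\|Ax-b\|^2$$

*and that $Ax_0\ne b$. Then $x_0$ is the only minimizer, and for some $c>0$*

$$\Phi(x)\ge\Phi(x_0)+c\|x-x_0\|^2\qquad\text{whenever }\|x-x_0\|\le1/2 .\tag{5.1}$$

*For data near $(A,b,\mu)$ the minimizer exists, is unique and is a Lipschitz function of the data.*

**Proof** Apply Theorem 3.1 with $\rho=0$ to the epigraph of $f$ and to the affine family of maps $M(x,z)=(Ax,z)$. Take $A$ in the resulting open dense set.

Put $p=(b-Ax_0)/\mu\ne0$. Since $A^Tp\in\partial f(x_0)$, the point $u_0=(x_0,f(x_0))$ and the vector $\lambda=(p,-1)/\sqrt{1+\|p\|^2}$ form a $0$-supporting pair. For $d=x-x_0$ with $\|d\|\le1/2$, set

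$$D=f(x)-f(x_0)-p^TAd\ge0,\qquad\Delta=\Phi(x)-\Phi(x_0)=D+\frac{\|Ad\|^2}{2\mu}.$$

Then $|f(x)-f(x_0)|\le\Delta+\|p\|\sqrt{2\mu\Delta}$. Choose $\Delta_0\in(0,1]$ so that this bound is at most $1/2$ for $\Delta\le\Delta_0$.

For such $\Delta$, inequality (3.1) applies to $u=(x,f(x))$ and gives

$$\frac{\|p\|^2}{1+\|p\|^2}\|d\|^2\le C(M)\Bigl[\omega(u_0)\Delta+2\mu\Delta+\bigl(\Delta+\|p\|\sqrt{2\mu\Delta}\bigr)^2\Bigr].$$

For $\Delta>\Delta_0$ we have $\Delta\ge\Delta_0\|d\|^2$. This proves (5.1), and uniqueness follows by convexity. The constant $c$ can be kept fixed as long as $A,\mu,p$ vary slightly and $u_0$ stays bounded.

A small change of the data adds to $\Phi$ a quadratic polynomial with small coefficients. By (5.1), lower semicontinuity and convexity, the new function has minimizers, and they are all close to $x_0$. At these points $f$ stays bounded and the residual stays close to $Ax_0-b$. So (5.1) holds for all nearby data with one constant.

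Let $\Phi_1,\Phi_2$ be two such functions, with minimizers $x_1,x_2$. Then

$$c\|x_1-x_2\|^2\le(\Phi_1-\Phi_2)(x_2)-(\Phi_1-\Phi_2)(x_1).$$

The right side is at most a constant times $\|x_1-x_2\|$ times the distance between the data. □

**Remark 5.1** If $f$ is a norm, the condition $Ax_0\ne b$ holds for every $b\ne0$. For the $\ell_1$ norm, uniqueness for generic $A$ and all $b$ is in [18]. For the nuclear norm, Zhou and So [22] obtained an error bound under strict complementarity and showed that it can fail otherwise. Theorem 5.2 covers every semialgebraic norm and all $b\neq0$, at the price of a generic $A$. Quadratic growth is the property that yields linear convergence of the proximal gradient method [8].

## 6 Second order conditions with a fixed multiplier

We now drop concavity. Let $x_0\in S$, let $\alpha\in\mathbb R^s_+\setminus\{0\}$ have support $I$, and put

$$\Delta(x)=F_{A,I}(x)-F_{A,I}(x_0).$$

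**Definition 6.1** The vector $\alpha$ is a *supporting multiplier* at $x_0$ if there is $\rho\ge0$ such that $\alpha_I^T\Delta(x)\le\rho\|\Delta(x)\|^2$ for all $x\in S$ near $x_0$.

For continuous $F$, this means that $x_0$ locally maximizes $U(F_{A,I}(x))$ for some $C^2$ utility $U$ whose gradient at $F_{A,I}(x_0)$ is $\alpha_I$. Weighted sums are the case $\rho=0$.

As in [5], $S'(x_0)$ denotes the Bouligand tangent cone. The second order tangent set $S''(x_0,d)$ consists of the vectors $w$ such that $x_0+t_kd+\frac12t_k^2w_k\in S$ for some $t_k\downarrow0$ and $w_k\to w$.

In the next theorem the exceptional set of matrices is the same for all points and all utilities.

**Theorem 6.1** *Let $S$ be semialgebraic, and let $F$ be continuous and semialgebraic. For generic $A$, the following hold whenever $\alpha$ is a supporting multiplier at a point $x_0\in S$.*

*i) There are $c,\sigma>0$ such that, for all $x\in S$ near $x_0$,*

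$$\alpha_I^T\Delta(x)\le\sigma\|\Delta(x)\|^2-c\|x-x_0\|^2 .\tag{6.1}$$

*ii) The point $x_0$ is strict of order two.*

*iii) Suppose that $F$ is $C^2$ on a neighbourhood of $x_0$. For every $d\in S'(x_0)$ with $F_A'(x_0)d\ge0$ we have $F'_{A,I}(x_0)d=0$ and*

$$\alpha^T\bigl[F_A'(x_0)w+F''(x_0)(d,d)\bigr]\le-2c\|d\|^2\qquad\text{for all }w\in S''(x_0,d).$$

**Proof** i) Take a nonempty index set $I$, a ball $O$ with rational centre and radius, and an integer $\rho\geq0$. Apply Theorem 3.1 to

$$K=\{(x,F_I(x)):x\in S\cap O\}$$

and to the affine family $M=(A_I,\mathrm{Id})$. There are countably many choices, so for almost every $A$ all the corresponding constants are finite.

A supporting multiplier gives, for one of these choices, a $\rho$-supporting pair with $\lambda=\alpha_I/\|\alpha\|$. By continuity of $F$, inequality (3.1) applies for $x$ near $x_0$. The supremum of its left side over $B$ is $\|x-x_0\|^2$, which gives (6.1).

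The matrices for which i) holds for all $x_0$ and all supporting multipliers form a semialgebraic set. It has full measure, so it contains an open dense semialgebraic set.

ii) Let $\eta=\max_{i\in I}(-\Delta_i(x))_+$. Near $x_0$,

$$\sigma\|\Delta\|^2\le\sum_{i\in I}\alpha_i|\Delta_i|\le\alpha_I^T\Delta+2\eta\sum_{i\in I}\alpha_i .$$

Together with (6.1), this gives $c\|x-x_0\|^2\le2\eta\sum_i\alpha_i$.

iii) Evaluate (6.1) along a feasible sequence $x_0+t_kd+o(t_k)$ and divide by $t_k$. This gives $\alpha^TF_A'(x_0)d\le0$, hence $F'_{A,I}(x_0)d=0$. Along a sequence defining $w$ we therefore have $\Delta=O(t_k^2)$. Divide (6.1) by $t_k^2/2$ and pass to the limit. □

**Remark 6.1** Part iii) gives the strict condition ii) of [5, Theorem 3.8], certified in all critical directions by one multiplier. Every supporting multiplier can be used. Under the assumptions of Theorem 5.1, this applies to every weak Pareto point near which $F$ is $C^2$. We make no claim about condition iii) of [5, Theorem 3.8], since growth has been proved directly.

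Without constraints, the classical sufficient condition becomes a characterization.

**Corollary 6.1** *Let $S$ be open and semialgebraic, let $F$ be $C^2$ and semialgebraic, and let $A$ be generic. Then $\alpha$ is a supporting multiplier at $x_0$ if and only if*

$$\alpha^TF_A'(x_0)=0\quad\text{and}\quad\alpha^TF''(x_0)(d,d)<0\ \text{ for all }d\ne0\text{ with }F'_{A,I}(x_0)d=0 .$$

**Proof** Necessity follows by expanding (6.1) along straight lines. Conversely, under these conditions $\alpha_I^T\Delta-\rho\|\Delta\|^2$ has zero gradient at $x_0$. Its Hessian form is

$$\alpha^TF''(x_0)(d,d)-2\rho\|F'_{A,I}(x_0)d\|^2 .$$

By compactness of the unit sphere, this form is negative definite for large $\rho$. □

Finally, the classical swallowtail singularity shows that Theorem 6.1 cannot be extended to all local Pareto points.

**Example 6.1** Let $S=\mathbb R^3$ and

$$F(x)=(x_1,\ x_2,\ -x_1-x_2+x_1x_3+x_2x_3^2-x_3^4).$$

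For small $A$, use $y=(F_{A,1},F_{A,2})$ and $t=x_3$ as coordinates, and write $F_{A,3}=g(y,t)$. For $A=0$, the system $g_t=g_{tt}=g_{ttt}=0$ has a nondegenerate solution at the origin. So for every small $A$ it has a nearby solution $(y_0,t_0)$, at which $g_{y_1}$, $g_{y_2}$ and $g_{tttt}$ are negative.

Near this point, $y\ge y_0$ implies $g(y,t)\le g(y_0,t)\le g(y_0,t_0)$, with equality throughout only at $(y_0,t_0)$. Hence it is a local Pareto point. Along $y=y_0$ the loss is of order $|t-t_0|^4$, so the point is not strict of order two.
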